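# Sharp Conservatism Bounds for Instabilizability Conditions of Continuous-Time Stochastic Systems Under Control Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cetinkaya and Kishida gave a Lyapunov-type matrix inequality certifying that a linear Itô system cannot be stabilized when its time-averaged input power is below a computed level. We determine how far the best such level can lie below the true threshold. For stabilizable $n$-dimensional systems with only additive noise, the worst-case ratio of the two is $(\Lambda^{-2}+o(1))\,n\ln n$ as $n\to\infty$. Here $\Lambda$ is the norm of an explicit Hankel operator, and $8\le\Lambda^{-2}<8.75$. The upper bound is uniform in the spectrum and in the numbers of inputs and noise channels. It is attained asymptotically by one Jordan block with one input and one noise channel. With multiplicative noise, the ratio is unbounded already for fully actuated planar systems.

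**Index Terms.** Stochastic systems, constrained control, linear matrix inequalities, Hankel operators.

## I. Introduction

An input constraint can make stabilization impossible for every controller. For deterministic linear systems, an exponentially unstable mode rules out global stabilization by bounded inputs [2]. For discrete-time systems with bounded inputs, such a mode forces the second moment to diverge when it is excited by unbounded noise [3]. The work [4] showed that divergence can persist when only the average input power is bounded.

Cetinkaya and Kishida [1] treated continuous-time systems with additive and multiplicative noise. Each solution of their matrix inequality yields a power level below which the second moment diverges, for every policy and every initial state. Let $u_{\rm c}$ be the supremum of these levels, and let $u_\star$ be the largest level for which the same conclusion is true. It is shown in [1] that $u_{\rm c}=u_\star$ for controllable scalar systems. The ratio $u_\star/u_{\rm c}$ is exactly the factor by which their theorem can be improved. We know of no earlier bound on it in higher dimensions.

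In this paper, we find the worst case of this ratio, including its leading constant. For stabilizable systems with only additive noise, it is asymptotic to $\Lambda^{-2}n\ln n$. Decoupled modes with separate inputs lose at most a factor $n$, and our example shows that nonnormal dynamics lose a further logarithm. The matching upper bound gives an approximate converse to the theorem of [1]. We also show that no bound in terms of the dimension survives multiplicative noise.

For additive noise, the value of $u_\star$ itself follows from classical minimum-energy control [5], which also underlies stabilization under signal-to-noise constraints [6]. The difficulty is to compare it with $u_{\rm c}$. A certificate uses a single growth rate, whereas $u_\star$ collects contributions from many rates. We treat the comparison as an interpolation problem in the spirit of Sarason [7], over a family of half-planes. Sharp comparisons of Hardy-space interpolation norms on a fixed disc appear in [8], but their constants depend on the position of the nodes.

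Our certificates are filtered versions of the parametric Lyapunov solutions of [9]. We combine them using a square function estimate of the type introduced by McIntosh [10] and an analytic partition of unity of the type used by Bourgain [11]. The versions needed for the sharp constant are proved below.

Section II defines the thresholds and collects the lemmas. Section III proves the upper bound and its tightness. Section IV treats multiplicative noise, Section V gives a numerical example, and Section VI concludes.

**Notation:** For vectors and matrices, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $^*$ is the conjugate transpose. We write $H^2_\sigma$ and $H^\infty_\sigma$ for the Hardy spaces of $\{\operatorname{Re}s>\sigma\}$, and omit $\sigma$ when it is zero. An integral without limits is taken over the imaginary axis:
$$\int g\triangleq\frac1{2\pi}\int_{-\infty}^{\infty} g(\mathrm i\omega)\,d\omega .$$
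The norms $\|g\|_p$ refer to this measure, and $\|g\|_{H^2_\sigma}=\|g(\sigma+\cdot)\|_2$. A *Schur function* is an element of the closed unit ball of $H^\infty$. Standard facts on Hardy spaces can be found in [12].

## II. Constrained Control and Instabilizability Thresholds

Consider
$$dx=(Ax+Bu)\,dt+\sum_{i=1}^{\ell_1}C_ix\,dW_i+D\,d\widetilde W,\qquad x(0)=x_0\in\mathbb R^n. \tag{1}$$
The matrices are real, $u(t)\in\mathbb R^m$, and $(W_1,\dots,W_{\ell_1},\widetilde W)$ is a standard Wiener process. Policies are progressively measurable and satisfy
$$\frac1t\int_0^t\mathbb E\|u(\tau)\|^2\,d\tau\le\hat u,\qquad t>0. \tag{2}$$
The *true threshold* $u_\star$ is the supremum of all $\hat u\ge0$ such that $\mathbb E\|x(t)\|^2\to\infty$ for every $x_0$ and every policy satisfying (2). Empty suprema are zero.

A *certificate* is a pair $(R,\phi)$, with $R\in\mathbb C^{n\times n}$ Hermitian, $R\ge0$ and $\phi>0$, such that
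$$A^{\rm T}R+RA+\sum_iC_i^{\rm T}RC_i\ge\phi R. \tag{3}$$
The *certified threshold* is
$$u_{\rm c}\triangleq\sup\frac{\phi\operatorname{tr}(D^{\rm T}RD)}{\lambda_{\max}(B^{\rm T}RB)}, \tag{4}$$
taken over certificates with a positive numerator. A zero denominator gives the value $\infty$. Theorem 3.1 of [1] states that $u_{\rm c}\le u_\star$. Both thresholds are invariant under real changes of state coordinates.

Our constant is the norm $\Lambda$ of the operator
$$(\mathcal H\varphi)(r)\triangleq\frac12\int_0^\infty\frac{\varphi(r')}{(1+r+r')^{3/2}}\,dr' \tag{5}$$
on $L^2(0,\infty)$. It is a quasi-Carleman operator in the terminology of [13].

Five lemmas are needed for the main result. The first is standard linear-quadratic theory, recorded for the constraint (2). The second is a Kolmogorov-type estimate, and the third is the source of $\Lambda$. The last two construct certificates and combine them.

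**Lemma 2.1.** (a) If a real matrix $P\ge0$ satisfies $A^{\rm T}P+PA+\sum_iC_i^{\rm T}PC_i\ge PBB^{\rm T}P$, then $u_\star\ge\operatorname{tr}(D^{\rm T}PD)$.

(b) Let all $C_i=0$ and let $(A,B)$ be stabilizable. Choose coordinates with $A=\operatorname{diag}(A_+,A_-)$, where $A_+$ carries exactly the eigenvalues with positive real part. Let $B_+,D_+$ be the corresponding rows of $B,D$. Then
$$u_\star=\operatorname{tr}(D_+^{\rm T}G^{-1}D_+),\qquad G\triangleq\int_0^\infty e^{-A_+t}B_+B_+^{\rm T}e^{-A_+^{\rm T}t}\,dt. \tag{6}$$
If $\hat u>u_\star$ and $x_0=0$, some linear feedback satisfies (2) and keeps the second moment bounded.

*Proof.* (a) Under (2), $\mathbb E\sup_{\tau\le t}\|x(\tau)\|^2<\infty$. Itô's formula, localization, and the bound $2x^{\rm T}PBu\ge-\|B^{\rm T}Px\|^2-\|u\|^2$ give
$$\mathbb E[x^{\rm T}(t)Px(t)]\ge(\operatorname{tr}(D^{\rm T}PD)-\hat u)\,t.$$

(b) The matrix $P=\operatorname{diag}(G^{-1},0)$ solves $A^{\rm T}P+PA=PBB^{\rm T}P$, so (a) gives one inequality.

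Let $P_\delta$ be the stabilizing solution of $A^{\rm T}P_\delta+P_\delta A+\delta I=P_\delta BB^{\rm T}P_\delta$. As $\delta\downarrow0$, it converges to the unique symmetric solution for $\delta=0$ whose closed-loop spectrum lies in the closed left half-plane [14]. That solution is $P$, because $A-BB^{\rm T}P$ is block triangular with diagonal blocks $-GA_+^{\rm T}G^{-1}$ and $A_-$.

With $u=-B^{\rm T}P_\delta x$ and $x_0=0$, the covariance increases to a finite limit $\Sigma$. Hence
$$\mathbb E\|u(t)\|^2\le\operatorname{tr}\big(\Sigma(P_\delta BB^{\rm T}P_\delta+\delta I)\big)=\operatorname{tr}(D^{\rm T}P_\delta D).$$
Letting $\delta\downarrow0$ finishes the proof. ∎

For $c\ge0$, let $\mathcal P(c)$ be the class of functions $\psi$ that are analytic near $\{\operatorname{Re}s\ge0\}\cup\{\infty\}$, have $\operatorname{Re}\psi\ge0$ on $\{\operatorname{Re}s\ge0\}$, and satisfy $\psi(s)=c/s+O(|s|^{-2})$. If $\psi\in\mathcal P(c)$ and $t\ge0$, then $t\psi$ and $1-e^{-t\psi}$ belong to $\mathcal P(tc)$. Put
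$$\Omega(y)\triangleq\min\{y^{3/4},y^{3/2}\}.$$

**Lemma 2.2.** If $\psi\in\mathcal P(c)$, then $\int\operatorname{Re}\psi=c/2$ and $\int\Omega(|\psi|)\le12c$.

*Proof.* The identity is Cauchy's theorem on large half-discs. For $t>0$, the function $\chi=\psi/(t+\psi)$ lies in $\mathcal P(c/t)$. It satisfies $|\chi|^2\le\operatorname{Re}\chi$, and $|\chi|\ge1/2$ wherever $|\psi|\ge t$. So $\{|\psi|\ge t\}$ has measure at most $2c/t$, and
$$\int\Omega(|\psi|)\le2c\int_0^\infty\Omega'(t)\,\frac{dt}t=12c.\qquad∎$$

**Lemma 2.3.** Let $0<\Lambda_0<\Lambda$. There are a constant $\kappa_0$ and a finite sum $w(z)=\sum_i\nu_i(1-e^{-t_iz})$, with $\nu_i,t_i>0$, having the following properties.

(a) $\int|w(\psi)|^2\le c$ for all $c\ge0$ and $\psi\in\mathcal P(c)$.

(b) If $e^{-tZ}$, $t\ge0$, is a contraction semigroup on a finite-dimensional Hilbert space, then for every vector $X$ and every $\tau>0$,
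$$\Lambda_0\|X\|\le\Big(\int_0^\tau\|w(tZ)e^{-tZ}X\|^2\,\frac{dt}t\Big)^{1/2}+\kappa_0\|e^{-\tau Z}X\|. \tag{7}$$

*Proof.* The operator $\mathcal H$ is self-adjoint and Hilbert–Schmidt, and its kernel is positive. It therefore has a nonnegative eigenfunction with eigenvalue $\Lambda$. By (5), this eigenfunction is nonincreasing. Approximating it by step functions gives $\varphi=\sum_i\nu_i\mathbf 1_{[0,t_i]}$, with $\nu_i,t_i>0$, such that
$$\|\varphi\|^2=\sum_{i,j}\nu_i\nu_j\min\{t_i,t_j\}=1,\qquad\|\mathcal H\varphi\|>\Lambda_0 .$$
Define $w$ with these coefficients.

(a) Let
$$\Xi(z)=\sum_{i,j}\nu_i\nu_j\big[(1-e^{-t_iz})+(1-e^{-t_jz})-(1-e^{-|t_i-t_j|z})\big].$$
The function $|w|^2-\operatorname{Re}\Xi$ is bounded and subharmonic in the right half-plane, and it vanishes on the imaginary axis. Hence it is nonpositive. Lemma 2.2 now gives
$$\int|w(\psi)|^2\le\int\operatorname{Re}\Xi(\psi)=\frac c2\sum_{i,j}\nu_i\nu_j(t_i+t_j-|t_i-t_j|)=c.$$

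(b) For $y\ge1$, set
$$\gamma(y)=\sum_i\nu_i\big(1-(1+t_i/y)^{-1/2}\big)=\sqrt y\,(\mathcal H\varphi)(y-1).$$
Then $\int_1^\infty\gamma^2\,dy/y>\Lambda_0^2$. Choose $U>1$ with $\int_1^U\gamma^2\,dy/y\ge\Lambda_0^2$, and put $\nu=\sum_i\nu_i$.

Let $N=(Z+Z^*)^{1/2}$. For every vector $Y$,
$$\int_0^\tau\|Ne^{-rZ}Y\|^2dr=\|Y\|^2-\|e^{-\tau Z}Y\|^2. \tag{8}$$
Thus $\zeta(r)=Ne^{-rZ}X$ satisfies
$$\|\zeta\|_{L^2(0,\infty)}\le\|X\|,\qquad \|\zeta\|_{L^2(0,\tau)}\ge\|X\|-\|e^{-\tau Z}X\|.$$
For $0<t\le r$, define
$$\Delta(t,r)=\sum_i\nu_i\big(\zeta(r)-\zeta(r+t_it)\big)=Ne^{-(r-t)Z}\,w(tZ)e^{-tZ}X .$$
The function $r\mapsto\zeta((1+t_i/y)r)$ has $L^2$ norm at most $(1+t_i/y)^{-1/2}\|X\|$. The triangle inequality therefore gives
$$\gamma(y)\|X\|\le\Big(\int_0^\tau\|\Delta(r/y,r)\|^2dr\Big)^{1/2}+\nu\|e^{-\tau Z}X\|.$$
Take norms in $L^2([1,U],dy/y)$. By the substitution $t=r/y$ and (8),
$$\int_1^U\!\!\int_0^\tau\|\Delta(r/y,r)\|^2dr\,\frac{dy}y\le\int_0^\tau\!\!\int_t^\infty\|\Delta(t,r)\|^2dr\,\frac{dt}t\le\int_0^\tau\|w(tZ)e^{-tZ}X\|^2\frac{dt}t .$$
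This proves (7) with $\kappa_0=\nu\sqrt{\ln U}$. ∎

For the rest of this section, assume that all $C_i=0$, that $A=A_+$, and that $(A,B)$ is controllable. In particular, $u_{\rm c}\le u_\star<\infty$. List the eigenvalues of $A$ with multiplicity as $\lambda_1,\dots,\lambda_n$, and put
$$a_j\triangleq\operatorname{Re}\lambda_j>0,\qquad b_j(s)\triangleq\frac{s-\lambda_j}{s+\overline{\lambda_j}},\qquad\|X\|_G^2\triangleq\operatorname{tr}(X^*G^{-1}X).$$
Thus $u_\star=\|D\|_G^2$.

For a vector- or matrix-valued $h\in H^2$ with inverse Laplace transform $\check h$, let $Th=\int_0^\infty e^{-At}B\check h(t)\,dt$. The minimum-energy formula reads
$$\|X\|_G=\min\{\|h\|_2:Th=X\}.$$
For scalar $f\in H^2$ we have $f(A)=\int_0^\infty e^{-At}\check f(t)\,dt$. Consequently $T(vh)=v(A)Th$ for scalar $v\in H^\infty$. Applying the Cauchy–Schwarz inequality pointwise to the minimizers for $X_k$, we obtain for finite sums
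$$\Big\|\sum_kv_k(A)X_k\Big\|_G^2\le\Big\|\sum_k|v_k|^2\Big\|_\infty\sum_k\|X_k\|_G^2,\qquad v_k\in H^\infty. \tag{9}$$

**Lemma 2.4.** For $0<\sigma<\alpha$, let
$$\mu_{\sigma,\alpha}(s)\triangleq\prod_{a_j\le\alpha}b_j(s)\prod_{a_j>\alpha}\Big(1-\frac{2\sigma}{s+\overline{\lambda_j}}\Big).$$
Then every scalar $f\in H^2$ satisfies
$$\|(\mu_{\sigma,\alpha}f)(A)D\|_G^2\le\frac{u_{\rm c}}{2\sigma}\|f\|_2^2 .$$

*Proof.* Write $\mu=\mu_{\sigma,\alpha}$, and let $\Pi$ be the spectral projection of $A$ for the eigenvalues with $a_j>\alpha$. The map $T_\sigma h=\int_0^\infty e^{-At}\Pi B\check h(t)\,dt$ is bounded on $H^2_\sigma(\mathbb C^m)$. By controllability, it is onto the range of $\Pi$. Define $S\ge0$ by
$$x^*Sx=\min\{\|h\|_{H^2_\sigma}^2:T_\sigma h=\Pi x\}. \tag{10}$$
Multiplying $h$ by $e^{-ts}$ multiplies $T_\sigma h$ by $e^{-At}$ and the norm of $h$ by $e^{-\sigma t}$. Hence $e^{-A^{\rm T}t}Se^{-At}\le e^{-2\sigma t}S$, and so $A^{\rm T}S+SA\ge2\sigma S$.

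Since $f(A)$ commutes with $A$, the matrix $R=f(A)^*Sf(A)$ gives a certificate $(R,2\sigma)$. Taking $h=f\xi$ in (10), with $\xi\in\mathbb C^m$, shows that $\lambda_{\max}(B^{\rm T}RB)\le\|f\|^2_{H^2_\sigma}\le\|f\|_2^2$. By (4),
$$\operatorname{tr}(D^{\rm T}RD)\le\frac{u_{\rm c}}{2\sigma}\|f\|_2^2.$$
It remains to prove $\|\mu(A)x\|_G^2\le x^*Sx$, which we then apply to the columns of $f(A)D$.

Put
$$\theta=\prod_jb_j,\qquad\theta_\sigma(s)=\prod_{a_j>\alpha}\frac{s-\lambda_j}{s+\overline{\lambda_j}-2\sigma},$$
so that $\mu=\theta/\theta_\sigma$. The function $\theta_\sigma$ is a Blaschke product for $\{\operatorname{Re}s>\sigma\}$. By the Cayley–Hamilton theorem, $T_\sigma$ vanishes on $\theta_\sigma H^2_\sigma(\mathbb C^m)$, so the minimizer in (10) is orthogonal to this subspace. It therefore has the form $h=\theta_\sigma F$, where $F$ is strictly proper with denominator $\prod_{a_j>\alpha}(s-\lambda_j)$.

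The function $F$ belongs to the Hardy space of $\{\operatorname{Re}s<\sigma\}$. Thus
$$\|\theta F\|_2=\|F\|_2\le\|F(\sigma+\cdot)\|_2=\|h\|_{H^2_\sigma}.$$
Moreover, $\theta F=\mu h$ belongs to $H^2$, and $T(\theta F)=\mu(A)x$. Indeed, $\Pi T(\theta F)=T_\sigma(\mu h)=\mu(A)\Pi x$. Applying $I-\Pi$ instead gives zero on both sides, since $\theta F$ and $\mu$ both contain the factor $\prod_{a_j\le\alpha}b_j$. Hence $\|\mu(A)x\|_G^2\le x^*Sx$. ∎

For $f\in H^\infty$ and a nonnegative $g\in L^2(\mathrm i\mathbb R)$, write $f\prec g$ if
$$\|(fv)(A)D\|_G^2\le u_{\rm c}\int|v|^2g^2\qquad\text{for all }v\in H^\infty .$$

**Lemma 2.5.** If $f_k\prec g_k$ for $k=1,\dots,N$, then $\sum_kf_k\prec\sum_kg_k$.

*Proof.* Let $g=\sum_kg_k$ and $\delta>0$. Choose outer functions $v_k$ with $|v_k|^2=\delta+g_k/g$ on the imaginary axis, where $0/0=0$. Both $v_k$ and $1/v_k$ are in $H^\infty$. Apply (9) with $X_k=(f_kv/v_k)(A)D$ to get
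$$\Big\|\sum_k(f_kv)(A)D\Big\|_G^2\le(1+N\delta)\,u_{\rm c}\sum_k\int\frac{|v|^2g_k^2}{|v_k|^2}\le(1+N\delta)\,u_{\rm c}\int|v|^2g^2 .$$
Let $\delta\downarrow0$. ∎

## III. Conservatism of the Conditions Under Additive Noise

Our main result bounds the possible improvement of the certified threshold in terms of the dimension alone.

**Theorem 3.1.** For every $\varepsilon>0$ there is a constant $\kappa_\varepsilon$ such that every system (1) with all $C_i=0$ and $(A,B)$ stabilizable satisfies
$$u_{\rm c}\le u_\star\le\big((\Lambda^{-2}+\varepsilon)\,n\ln n+\kappa_\varepsilon n\big)\,u_{\rm c}. \tag{11}$$

*Proof.* The left inequality is [1, Theorem 3.1]. For the right one, pass to $(A_+,B_+,D_+)$. This preserves $u_\star$ by (6). It does not increase $u_{\rm c}$, because a certificate $R$ for $A_+$ extends to $\operatorname{diag}(R,0)$. If $A_+$ is absent, then $u_\star=0$. We may thus work in the setting of Lemmas 2.4 and 2.5.

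Fix $\Lambda_0\in(0,\Lambda)$, $\eta\in(0,1)$, $K\ge4$ and $Q\ge2$. Take $w$ from Lemma 2.3, and put
$$\rho=\frac K{K-2}\le2,\qquad\beta=e^{\rho-1}.$$
Below, $\kappa$ denotes constants that depend only on $\Lambda_0$ and $\eta$. In particular, they do not depend on $K$, $Q$, or the system.

*Step 1: decomposition by growth rates.* For $k\in\mathbb Z$, let
$$\sigma_k=Q^k,\qquad\tau_k=\sigma_{k+1}-\sigma_k,\qquad\alpha_k=K\sigma_{k+1},\qquad\mathcal I_k=\{j:\alpha_k<a_j\le n\alpha_k\},$$
and let $n_k=|\mathcal I_k|$. Each $j$ lies in at most $1+\ln n/\ln Q$ of these sets, and those sets are consecutive. Therefore
$$\sum_kn_k\le n\Big(1+\frac{\ln n}{\ln Q}\Big). \tag{12}$$
For an index set $\mathcal I$, put $\psi_{\mathcal I}(s)=\sum_{j\in\mathcal I}2\rho/(s+\overline{\lambda_j})$. Write $\psi_k=\psi_{\mathcal I_k}\in\mathcal P(2\rho n_k)$. Define Schur functions
$$J_k=\exp\big(-\sigma_{k+1}\psi_{\mathcal I_{k+1}\setminus\mathcal I_k}\big)\prod_{\alpha_k<a_j\le\alpha_{k+1}}b_j,\qquad M_{k+1}=M_ke^{-\tau_k\psi_k}J_k,$$
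starting from $M_k=1$ when $n\alpha_k<\min_ja_j$. By induction,
$$M_k=V_k\,e^{-\sigma_k\psi_k}\prod_{a_j\le\alpha_k}b_j \tag{13}$$
with $V_k$ a Schur function. In particular, $M_k(A)=0$ for large $k$.

Write $M_k-M_{k+1}=f_k+\tilde f_k$, where
$$f_k=M_k(1-e^{-\tau_k\psi_k}),\qquad\tilde f_k=M_ke^{-\tau_k\psi_k}(1-J_k).$$
Only finitely many of these functions are nonzero, and
$$\sum_k(f_k+\tilde f_k)(A)=I. \tag{14}$$

*Step 2: the estimate at one rate.* We claim that for $0\le t\le\tau_k$ and $f\in H^2$,
$$\|(M_ke^{-t\psi_k}f)(A)D\|_G\le\frac{\beta\sqrt{u_{\rm c}}}{\sqrt{2(\sigma_k+t)}}\,\|f\|_2. \tag{15}$$
Let $\sigma=\sigma_k+t$ and $z_j=2\sigma/(s+\overline{\lambda_j})$, with $\operatorname{Re}s\ge0$. By (13),
$$\frac{M_ke^{-t\psi_k}}{\mu_{\sigma,\alpha_k}}=V_k\prod_{j\in\mathcal I_k}\frac{e^{-\rho z_j}}{1-z_j}\prod_{a_j>n\alpha_k}\frac1{1-z_j}.$$
If $a_j>\alpha_k$, then $0\le\operatorname{Re}z_j\le2/K$, and so
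$$|1-z_j|\ge1-\operatorname{Re}z_j\ge e^{-\rho\operatorname{Re}z_j}.$$
The first product thus has modulus at most $1$. In the second, $\operatorname{Re}z_j\le2/(nK)$, so its modulus is at most $e^{2\rho/K}=\beta$. Now (15) follows from Lemma 2.4.

*Step 3: majorants for the pieces.* Taking $t=\tau_k$ in (15) gives
$$\tilde f_k\prec\beta\tilde g_k,\qquad\tilde g_k\triangleq\frac{|1-J_k|}{\sqrt{2\sigma_{k+1}}}. \tag{16}$$

To treat $f_k$, fix $v\in H^\infty$ and let $X=(f_kv)(A)D$. Let $Z$ be left multiplication by $\psi_k(A)$. By (9), $e^{-tZ}$ is a contraction for $\|\cdot\|_G$. For $0<t\le\tau_k$,
$$w(tZ)e^{-tZ}X=\big(M_ke^{-t\psi_k}\,w(t\psi_k)v\big)(A)D-\big(M_ke^{-\tau_k\psi_k}\,e^{-t\psi_k}w(t\psi_k)v\big)(A)D.$$
Apply (15) at $t$ to the first term and at $\tau_k$ to the second. This yields
$$\|w(tZ)e^{-tZ}X\|_G\le\beta\sqrt{u_{\rm c}}\,\|v\,w(t\psi_k)\|_2\Big(\frac1{\sqrt{2(\sigma_k+t)}}+\frac1{\sqrt{2\sigma_{k+1}}}\Big).$$
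Similarly,
$$\|e^{-\tau_kZ}X\|_G\le\frac{\beta\sqrt{u_{\rm c}}}{\sqrt{2\sigma_{k+1}}}\,\|v(1-e^{-\tau_k\psi_k})\|_2 .$$

On the imaginary axis, define $y_k=\sigma_{k+1}|\psi_k|$ and
$$p_k^2=\int_0^{\tau_k}\frac{|w(t\psi_k)|^2}{2t(\sigma_k+t)}\,dt,\qquad q_k^2=\frac{\min\{y_k^2,y_k^{1/2}\}}{\sigma_{k+1}} .$$
For $\operatorname{Re}z\ge0$, we have $|w(z)|+|1-e^{-z}|\le\kappa\min\{1,|z|\}$. Also, both $\min\{1,y\}^2$ and $\int_0^y\min\{1,t\}^2\,dt/t$ are at most $\min\{y^2,y^{1/2}\}$. Inserting the two preceding estimates in (7) and using Minkowski's inequality gives
$$\Lambda_0\|X\|_G\le\beta\sqrt{u_{\rm c}}\,\big(\|vp_k\|_2+\kappa\|vq_k\|_2\big).$$
After squaring, we conclude that
$$f_k\prec\beta g_k,\qquad g_k^2\triangleq(1+\eta)\Lambda_0^{-2}p_k^2+\kappa q_k^2. \tag{17}$$

*Step 4: summing the majorants.* Lemma 2.3(a) gives
$$\int p_k^2\le\int_0^{\tau_k}\frac{2\rho n_kt}{2t(\sigma_k+t)}\,dt=\rho n_k\ln Q .$$
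Since $q_k^2\le\Omega(y_k)/\sigma_{k+1}$, Lemma 2.2 gives $\int q_k^2\le48n_k$.

For the cross terms we use the pointwise bound
$$g_k^2\le\kappa\min\big\{\sigma_{k+1}|\psi_k|^2,\ |\psi_k|,\ (|\psi_k|/\sigma_k)^{1/2}\big\}. \tag{18}$$
For $q_k^2$ this is immediate. For $p_k^2$, use $|w(z)|\le\kappa\min\{1,|z|\}$. The first two bounds then follow from $\sigma_k+t\ge t$, and the third from $\sigma_k+t\ge\sqrt{\sigma_kt}$.

By (18),
$$g_k^{3/2}\le\kappa\,\sigma_{k+1}^{-3/4}\,\Omega(\sigma_{k+1}|\psi_k|),\qquad g_k^3\le\kappa\,\sigma_k^{-3/2}\,\Omega(\sigma_k|\psi_k|).$$
Lemma 2.2 yields $\int g_k^{3/2}\le\kappa\sigma_{k+1}^{1/4}n_k$ and $\int g_k^3\le\kappa\sigma_k^{-1/2}n_k$. Hence, for $k<l$,
$$\int g_kg_l\le\|g_k\|_{3/2}\|g_l\|_3\le\kappa\Big(\frac{\sigma_{k+1}}{\sigma_l}\Big)^{1/6}n_k^{2/3}n_l^{1/3}\le\kappa\,2^{-(l-k-1)/6}(n_k+n_l). \tag{19}$$
Summing, we get
$$\Big\|\sum_kg_k\Big\|_2^2\le\big((1+\eta)\rho\Lambda_0^{-2}\ln Q+\kappa\big)\sum_kn_k. \tag{20}$$

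Next, $b_j(s)=1-2a_j/s+O(|s|^{-2})$. Thus $1-J_k\in\mathcal P(\sigma_{k+1}d_k)$, where
$$d_k=2\rho\,|\mathcal I_{k+1}\setminus\mathcal I_k|+\sum_{\alpha_k<a_j\le\alpha_{k+1}}\frac{2a_j}{\sigma_{k+1}} .$$
As $k$ varies, each index $j$ contributes at most once to each of the two terms. So $\sum_kd_k\le(2\rho+2KQ)n\le3KQn$. Since $|1-J_k|\le2$, Lemma 2.2 gives
$$\int\tilde g_k^{\,p}\le\kappa\,\sigma_{k+1}^{1-p/2}d_k,\qquad p\in\{3/2,2,3\}.$$
The Hölder argument in (19) then shows that
$$\Big\|\sum_k\tilde g_k\Big\|_2^2\le\kappa KQn. \tag{21}$$

*Step 5: conclusion.* By (14), (16), (17), and Lemma 2.5 with $v=1$,
$$u_\star=\|D\|_G^2\le\beta^2u_{\rm c}\Big\|\sum_kg_k+\sum_k\tilde g_k\Big\|_2^2 .$$
Together with (12), (20) and (21), this gives
$$u_\star\le\beta^2u_{\rm c}\Big[\Big((1+\eta)^2\rho\Lambda_0^{-2}+\frac\kappa{\ln Q}\Big)n(\ln n+\ln Q)+\kappa KQn\Big].$$
First choose $\Lambda_0$ close to $\Lambda$ and $\eta$ small, which fixes $\kappa$. Then choose $K$ and $Q$ large. Since $\rho,\beta\to1$ as $K\to\infty$, we obtain (11). ∎

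**Remark 3.2 (Approximate converse).** Under the assumptions of Theorem 3.1, suppose that no certificate excludes the budget $\hat u$, so that $u_{\rm c}\le\hat u$. By Lemma 2.1(b), any budget greater than $((\Lambda^{-2}+\varepsilon)n\ln n+\kappa_\varepsilon n)\hat u$ then permits stabilization from $x_0=0$ by linear feedback. ◁

**Remark 3.3 (Assumptions).** The proof uses only that $\prod_j(s-\lambda_j)$ annihilates $A_+$. Thus $n$ in (11) may be replaced by the degree of the minimal polynomial of $A_+$, when that block is present. Stabilizability cannot be dropped: for $A=B=0$ and $D=1$, we have $u_{\rm c}=0$ and $u_\star=\infty$. ◁

### A. Tightness of the result for a single Jordan block

If $A$ is diagonal with positive entries and $B=I$, then $u_\star=\sum_j2a_j(DD^{\rm T})_{jj}$. Each summand is certified by a coordinate projection, so $u_\star\le nu_{\rm c}$. A different mechanism is needed to reach (11).

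For $n\ge8$, let $A$ be the $n\times n$ lower triangular matrix with $1$ on the diagonal and $2$ everywhere below it. Let $B=\sqrt2\,[1,\dots,1]^{\rm T}$. Then $A+A^{\rm T}=BB^{\rm T}$, so $G=I$. Hence $(A,B)$ is controllable, and $A$ is similar to a single Jordan block. Put
$$\theta(s)=\Big(\frac{s-1}{s+1}\Big)^n,\qquad y_0=\ln n,\qquad y_1=\frac n{\ln n},$$
and take the single noise column
$$D=\int_{y_0}^{y_1}y^{-1/2}\,\theta(y)\,(yI-A)^{-1}B\,dy. \tag{22}$$

**Theorem 3.4.** For this system, with all $C_i=0$, we have as $n\to\infty$
$$u_\star\ge(1-o(1))\,\pi\ln n,\qquad u_{\rm c}\le(1+o(1))\,\frac{\pi\Lambda^2}n .$$

The proof uses two classical theorems [12].

- *Von Neumann's inequality.* If $Z$ acts on a finite-dimensional Hilbert space, $Z+Z^*\ge0$, and the spectrum of $Z$ is in the open right half-plane, then $h(Z)$ has operator norm at most $\|h\|_\infty$ for all $h\in H^\infty$.
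- *Nehari's theorem.* If $k\in L^1(0,\infty)$ and $\Phi(\sigma+\mathrm i\omega)=\int_0^\infty k(t)e^{\mathrm i\omega t}dt$, then there is $g\in H^\infty_\sigma$ such that $\operatorname{ess\,sup}_{\operatorname{Re}s=\sigma}|\Phi-g|$ equals the norm of the operator with kernel $k(r+r')$ on $L^2(0,\infty)$.

*Proof. Step 1: the true threshold.* By forward substitution, the $i$th entry of $z(y)\triangleq\theta(y)(yI-A)^{-1}B$ is $\frac{\sqrt2}{y+1}\big(\frac{y-1}{y+1}\big)^{n-i}$. Summing a geometric series gives
$$z(y)^{\rm T}z(y')=\frac{1-\theta(y)\theta(y')}{y+y'} .$$
On $[y_0,y_1]$, we have
$$0<\theta(y)\le e^{-2n/(y_1+1)}\le1/n. \tag{23}$$
Let $L=\ln(y_1/y_0)=\ln n-2\ln\ln n$. By (6) and the substitution $y=y_0e^r$,
$$u_\star=\|D\|^2\ge(1-n^{-2})\int_0^L\!\!\int_0^L\frac{dr\,dr'}{2\cosh\frac{r-r'}2}\ge(1-n^{-2})(\pi L-8).$$
In the last step we used that $1/(2\cosh(t/2))$ has integral $\pi$ over $\mathbb R$ and first absolute moment at most $8$.

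*Step 2: certificates are bounded by interpolants.* Let $(R,\phi)$ be a certificate with $R\ne0$. By (3), $e^{-A^{\rm T}t}Re^{-At}\le e^{-\phi t}R$, so $\ker R$ is invariant under $A$. On $\mathbb C^n/\ker R$, with the inner product given by $R$, the operator $A-(\phi/2)I$ has nonnegative Hermitian part. Its only eigenvalue is $1-\phi/2$, so $\phi\le2$.

Let $0<\sigma<1$ with $2\sigma\le\phi$. If $h\in H^\infty_\sigma$ satisfies $h(A)B=D$, then von Neumann's inequality on the quotient gives
$$D^{\rm T}RD\le\|h\|_{H^\infty_\sigma}^2\,B^{\rm T}RB .$$
It therefore suffices to find, for each $\sigma\in(0,1)$, such an $h$ with
$$2\sigma\|h\|^2_{H^\infty_\sigma}\le(1+o(1))\,\pi\Lambda^2/n, \tag{24}$$
uniformly in $\sigma$. We can then take $\sigma=\phi/2$, or let $\sigma\uparrow1$ if $\phi=2$.

*Step 3: the interpolant.* Let
$$\theta_\sigma(s)=\Big(\frac{s-1}{s+1-2\sigma}\Big)^n,\qquad\varrho(y)=y^{-1/2}\frac{\theta(y)}{\theta_\sigma(y)}=y^{-1/2}\Big(1-\frac{2\sigma}{y+1}\Big)^n,$$
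and define
$$h_0(s)=\int_{y_0}^{y_1}\varrho(y)\,\frac{\theta_\sigma(y)-\theta_\sigma(s)}{y-s}\,dy .$$
The singularity at $s=y$ is removable, and $h_0\in H^\infty_\sigma$. Since $\theta_\sigma(A)=0$, (22) gives $h_0(A)B=D$.

On the line $\operatorname{Re}s=\sigma$, we have $|\theta_\sigma|=1$ and $h_0=E-\theta_\sigma\Phi$, where
$$E(s)=\int_{y_0}^{y_1}\frac{y^{-1/2}\theta(y)}{y-s}\,dy,\qquad\Phi(s)=\int_{y_0}^{y_1}\frac{\varrho(y)}{y-s}\,dy .$$
By (23) and $y_0\ge2$, we have $|E|\le3/n$ on this line.

Apply Nehari's theorem to $\Phi$, for which $k(t)=\int_{y_0}^{y_1}\varrho(y)e^{-(y-\sigma)t}dy$. Let $N_\sigma$ be the norm of the operator with kernel $k(r+r')$, and let $g$ be the resulting function. Then $h=h_0+\theta_\sigma g$ satisfies $h(A)B=D$ and
$$\|h\|_{H^\infty_\sigma}\le N_\sigma+3/n. \tag{25}$$

*Step 4: the Hankel norm.* The operator with kernel $k(r+r')$ is $\mathcal L^*\mathcal L$, where
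$$(\mathcal Lf)(y)=\sqrt{\varrho(y)}\int_0^\infty e^{-(y-\sigma)r}f(r)\,dr.$$
Thus $N_\sigma$ is also the norm of $\mathcal L\mathcal L^*$, whose kernel on $[y_0,y_1]^2$ is $\sqrt{\varrho(y)\varrho(y')}/(y+y'-2\sigma)$.

Put $\xi=2n\sigma y_0/(y_0+1)$. For $y,y'\ge y_0$,
$$\varrho(y)\le\tilde\varrho(y)\triangleq y^{-1/2}e^{-\xi/y},\qquad y+y'-2\sigma\ge(1-1/y_0)(y+y').$$
All the kernels are nonnegative. Hence $(1-1/y_0)N_\sigma$ is at most the norm of the operator with kernel $\sqrt{\tilde\varrho(y)\tilde\varrho(y')}/(y+y')$ on $L^2(0,\infty)$.

The unitary map $f(y)\mapsto t^{-1}f(1/t)$ preserves the form of this kernel and replaces the weight by $t^{1/2}e^{-\xi t}$. Reversing the factorization above, we arrive at the operator with kernel
$$\int_0^\infty t^{1/2}e^{-(\xi+r+r')t}\,dt=\frac{\sqrt\pi}2\,(\xi+r+r')^{-3/2}.$$
By (5) and scaling, its norm is $\Lambda\sqrt{\pi/\xi}$. With (25), we obtain
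$$\sqrt{2\sigma}\,\|h\|_{H^\infty_\sigma}\le\frac{\sqrt{1+1/y_0}}{1-1/y_0}\,\Lambda\sqrt{\frac\pi n}+\frac{3\sqrt2}n .$$
This proves (24). ∎

Informally, each dyadic range of $y$ in (22) adds a constant to the required power. A certificate with rate $2\sigma$ mainly detects the range $y\approx n\sigma$, and it recovers only a fraction of order $1/n$ of that contribution.

**Corollary 3.5.** Let $\Gamma_n$ be the supremum of $u_\star/u_{\rm c}$ over all $n$-dimensional systems (1) with only additive noise, $(A,B)$ stabilizable, and $u_\star>0$. Then $\Gamma_n$ is finite, and
$$\lim_{n\to\infty}\frac{\Gamma_n}{n\ln n}=\Lambda^{-2}.$$
The limit is the same if the supremum is restricted to controllable systems with one input and one noise channel.

*Proof.* Combine Theorems 3.1 and 3.4. ∎

### B. Size of the constant

We do not have a closed form for $\Lambda$, but elementary estimates locate it closely.

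**Proposition 3.6.** We have $8\le\Lambda^{-2}<8.75$.

*Proof.* The Hilbert–Schmidt norm gives $\Lambda^2\le\frac14\int_0^\infty t(1+t)^{-3}dt=\frac18$.

For the other direction, take $\varphi(r)=(r+b^2)^{-3/2}$ with $b=3/2$. Then $\|\varphi\|^2=1/(2b^4)$. Direct integration gives $(\mathcal H\varphi)(r)=1/(bq(q+b)^2)$, where $q=\sqrt{1+r}$. Therefore
$$\Lambda^2\ge4b^2\int_1^\infty\frac{dq}{q(q+b)^4}=\frac{16}9\Big(\ln\frac52-\frac{213}{250}\Big)>0.11429>\frac1{8.75}.\qquad∎$$

## IV. Setting with Multiplicative Noise

Theorem 3.1 has no analogue for the full class (1). One weak multiplicative term is enough to make the ratio arbitrarily large.

**Proposition 4.1.** For $0<\delta\le1$, let $\ell_1=1$ and
$$A=\begin{bmatrix}1/2&0\\0&0\end{bmatrix},\quad B=I_2,\quad C_1=\begin{bmatrix}0&\delta\\0&0\end{bmatrix},\quad D=\begin{bmatrix}0\\1\end{bmatrix}.$$
Then $u_\star=\delta$ and $u_{\rm c}=\delta^2$.

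*Proof.* The matrix $P=\operatorname{diag}(1,\delta)$ satisfies the condition of Lemma 2.1(a) with equality, so $u_\star\ge\delta$. With $u=-Px$ and $x_0=0$, we have $\mathbb Ex_2^2\le1/(2\delta)$ and $\mathbb Ex_1^2\le\delta/2$. Hence $\mathbb E\|u\|^2\le\delta$, and $u_\star=\delta$.

For any certificate, the $(2,2)$ entry of (3) gives $\phi R_{22}\le\delta^2R_{11}\le\delta^2\lambda_{\max}(R)$. So $u_{\rm c}\le\delta^2$. Equality is attained by $R=\operatorname{diag}(1,\delta^2)$ and $\phi=1$. ∎

## V. Numerical Example

The gap is already visible in the linearized Van der Pol example of [1]. Without multiplicative noise, its matrices are
$$A=\begin{bmatrix}0&1\\-1&a\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad D=d\begin{bmatrix}1\\1\end{bmatrix}.$$
For $a>0$, both eigenvalues have positive real part and $A+A^{\rm T}=2aBB^{\rm T}$. Thus $G=I_2/(2a)$, and (6) gives $u_\star=4ad^2$.

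| $a$ | $d$ | Instabilizability range reported in [1] | $u_\star$ |
|---|---|---|---|
| $1.5$ | $1$ | $[0,1)$ | $6$ |
| $1.5$ | $2$ | $[0,4.1)$ | $24$ |

In both settings, the reported range can be enlarged about sixfold.

## VI. Conclusion

We have determined how far the instabilizability threshold of [1] can be raised. For stabilizable continuous-time systems with only additive noise, the worst-case factor is $(\Lambda^{-2}+o(1))\,n\ln n$, with $8\le\Lambda^{-2}<8.75$. A single-input Jordan block attains it asymptotically. With multiplicative noise, the factor is unbounded in dimension two.

## References

[1] A. Cetinkaya and M. Kishida, "Instabilizability conditions for continuous-time stochastic systems under control input constraints," arXiv:2107.09882, 2021.

[2] H. J. Sussmann, E. D. Sontag, and Y. Yang, "A general result on the stabilization of linear systems using bounded controls," *IEEE Trans. Autom. Control*, vol. 39, 1994.

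[3] D. Chatterjee, F. Ramponi, P. Hokayem, and J. Lygeros, "On mean square boundedness of stochastic linear systems with bounded controls," *Syst. Control Lett.*, vol. 61, 2012.

[4] A. Cetinkaya and M. Kishida, "Impossibility results for constrained control of stochastic systems," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[5] H. Kwakernaak and R. Sivan, *Linear Optimal Control Systems*. Wiley, 1972.

[6] J. H. Braslavsky, R. H. Middleton, and J. S. Freudenberg, "Feedback stabilization over signal-to-noise ratio constrained channels," *IEEE Trans. Autom. Control*, vol. 52, pp. 1391–1403, 2007.

[7] D. Sarason, "Generalized interpolation in $H^\infty$," *Trans. Amer. Math. Soc.*, vol. 127, 1967.

[8] A. Baranov and R. Zarouf, "$H^\infty$ interpolation and embedding theorems for rational functions," arXiv:1903.04331, 2019.

[9] B. Zhou, G. Duan, and Z. Lin, "A parametric Lyapunov equation approach to the design of low gain feedback," *IEEE Trans. Autom. Control*, vol. 53, 2008.

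[10] A. McIntosh, "Operators which have an $H_\infty$ functional calculus," *Proc. Centre Math. Anal. Austral. Nat. Univ.*, vol. 14, 1986.

[11] J. Bourgain, "New Banach space properties of the disc algebra and $H^\infty$," *Acta Math.*, vol. 152, 1984.

[12] N. K. Nikolski, *Operators, Functions, and Systems: An Easy Reading*, vols. 1 and 2. Amer. Math. Soc., 2002.

[13] D. R. Yafaev, "Quasi-Carleman operators and their spectral properties," arXiv:1404.6742, 2014.

[14] P. Lancaster and L. Rodman, *Algebraic Riccati Equations*. Oxford Univ. Press, 1995.
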